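\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}

\title{A Short Proof of the Stability of CUR Decompositions\\ with Oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park and Nakatsukasa proved that the CUR decomposition can be computed stably once the tiny singular values of its core matrix are discarded. This work gives a short proof of their theorem. We move every rounding error into the three factors and expand their product about a two-sided interpolative decomposition. The resulting bound is slightly stronger: a factor $\sqrt m$, where $m$ is the number of rows, becomes $\sqrt k$, where $k$ is the target rank, and an additive roundoff term disappears. The same expansion proves stability when the factors are multiplied in the opposite order, a case that they left open.
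\end{abstract}

\section{Introduction}\label{sec:intro}

A CUR decomposition builds a low-rank approximation of $A\in\R^{m\times n}$ out of the matrix's own columns and rows. Choose $k$ column indices $J$ and $k$ row indices $I$, and allow the rows to be oversampled to $I_*=I\cup I_0$. With
\[
 C=A(:,J),\qquad R=A(I_*,:),\qquad U=A(I_*,J),
\]
the cross approximation (CURCA) is $A\approx CU^\dagger R$. The core matrix $U$ is typically ill-conditioned when the approximation is good, so it is not evident that this formula survives rounding errors. The stabilized CURCA is $CU_\epsilon^\dagger R$, where $U_\epsilon$ is obtained from $U$ by setting the singular values below $\epsilon$ to zero.

The main theorem of Park and Nakatsukasa \cite[Theorem 3.9]{PN} says that the stabilized CURCA remains accurate in floating-point arithmetic, whatever the condition number of $U$. Our purpose is to prove this theorem by a more direct route.

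\paragraph{Overview.}
Section~\ref{sec:background} recalls the theorem and the work related to it. Section~\ref{sec:analysis} contains the proof, which consists of Lemma~\ref{lem:id} and Section~\ref{sec:stability}. Nothing else in this paper is needed for it. As by-products, Section~\ref{sec:exact} recovers the exact-arithmetic bound of \cite{PN}, and Section~\ref{sec:other} treats other implementations.

\paragraph{Notation.}
The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\|\cdot\|$ is an arbitrary unitarily invariant norm. We write $\Id$ for an identity matrix, $M^\dagger$ for the pseudoinverse of $M$, $[M]_i$ for its $i$th row and $|M|$ for its entrywise absolute value. Submatrices are indexed as in MATLAB. The columns of $Q_C$ and $Q_X$ are orthonormal bases for the ranges of $C$ and $X^\top$, where $X\in\R^{k\times n}$ is any row space approximator, such as a sketch of $A$. The bounds involve
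\[
 \alpha=\|Q_C(I_*,:)^\dagger\|_2,\qquad
 \beta=\|Q_X(J,:)^{-1}\|_2,\qquad
 N=A-AX^\dagger X,\qquad \rho=\|N\|_F .
\]
We work in the standard floating-point model \cite[Section 2.2]{Higham}. As in \cite{PN}, $\gamma$ is the unit roundoff times a low-degree polynomial in $m,n,k$, which may change between occurrences.

\section{Background, Related Work and Contributions}\label{sec:background}

Suppose that $\epsilon>\gamma\|A\|_2$, that the rows of $CU_\epsilon^\dagger$ are found by a backward stable solver, and that the result is multiplied by $R$. Under Assumption~\ref{ass} below, \cite[Theorem 3.9]{PN} bounds the error of the computed matrix $\widehat A$ by
\begin{equation}\label{eq:PN}
 \|A-\widehat A\|_F\le 4\sqrt m\,\alpha\beta\,(\rho+2\epsilon)+\gamma\|A\|_2\,\alpha .
\end{equation}

\paragraph{Existing work.}
The proof in \cite{PN} shows that the computed $CU_\epsilon^\dagger$ still gives an approximate oblique projector. Each solve is first rewritten as a truncated pseudoinverse with a second threshold. One perturbation lemma bounds the norm of the computed factor, and another bounds its failure to reproduce $C$ \cite[Lemmas 3.6 and 3.7, Appendix C]{PN}. These are combined with a forward error bound for the last product and with norm identities for oblique projectors. This scheme comes from Nakatsukasa's analysis of the generalized Nystr\"om method \cite{Nak}, and Bucci, Nakatsukasa and Park \cite{BNP} follow it for the Nystr\"om method. We know of no other proof of \eqref{eq:PN}. The recent survey \cite{EKN} describes the stability theory of CUR as incomplete.

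Our ingredients are classical. Lemma~\ref{lem:id} is the two-sided interpolative decomposition \cite{CGMR,VM}, with an error bound familiar from \cite{SE,DM}. Expanding a truncated cross approximation about a nearby low-rank matrix goes back to Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ}; see also \cite{OZ}. The closest result of this kind is the exact-arithmetic perturbation bound of Hamm and Huang \cite[Theorem 4.2]{HH}. Chiu and Demanet \cite{CD} regard truncation as a small perturbation with a bounded pseudoinverse, as we do in \eqref{eq:core}. Comparing a truncated solve with a solution of small norm is standard in least-squares approximation; see, for example, \cite[Section 3.1]{AZ}. Cambier and Darve \cite[Section 3.2]{CaD} explain the stability of a kernel skeleton approximation by bounded interpolation matrices, using a first-order argument.

\paragraph{Contributions.}
Our main contribution is to show that one such expansion can replace the whole projector analysis. The obstacle is the second-order term, which has the form
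\[
 (\text{residual in }C)\cdot(\text{pseudoinverse of the core})\cdot(\text{residual in }R).
\]
For a general nearby low-rank matrix, this term can only be bounded by a multiple of $\rho^2/\epsilon$, which is useless when $\epsilon$ is near the roundoff level. We expand about a matrix that reproduces $C$ exactly. The residual in $C$ then comes only from truncation and rounding. It is of order $\epsilon$, and so it cancels the $1/\epsilon$.

The proof needs no perturbation lemmas, no oblique projectors, no second threshold and no separate forward error analysis. It also gives more than \eqref{eq:PN}. The factor $\sqrt m$, which the authors of \cite{PN} suspected to be an artifact, is reduced to $\sqrt k$, and the last term is removed. Finally, the argument applies to the order $C(U_\epsilon^\dagger R)$, for which \cite[footnote 8]{PN} reports good behavior but no proof.

\section{Accuracy and stability of the stabilized CURCA}\label{sec:analysis}

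We keep the standing assumption of \cite{PN}. The set $I_0$ is arbitrary and may be empty.

\begin{assumption}\label{ass}
We have $|I|=|J|=k\ge1$, and the matrices $A(I,J)$ and $X(:,J)$ are nonsingular.
\end{assumption}

The following lemma expresses $C$, $R$ and $A$ in terms of $U$. The matrices $L$ and $T$ serve only the analysis and are never computed.

\begin{lemma}\label{lem:id}
Under Assumption~\ref{ass}, let $L=Q_C\,Q_C(I_*,:)^\dagger$, $T=Q_X(J,:)^{-\top}Q_X^\top$ and $F=A-CT$. Then
\begin{equation}\label{eq:id}
 C=LU,\qquad R=UT+F(I_*,:),\qquad A=LUT+F .
\end{equation}
Moreover, $L$ and $T$ have rank $k$, $\|L\|_2=\alpha\ge1$, $\|T\|_2=\beta\ge1$, and $\|F\|\le\beta\|N\|$.
\end{lemma}

\begin{proof}
Write $C=Q_CM$, so that $U=Q_C(I_*,:)M$. As $U$ has rank $k$, the matrix $Q_C(I_*,:)$ has full column rank, and $LU=Q_CM=C$. The other two identities follow from $A=CT+F$. The ranks and norms of $L$ and $T$ are read off from their definitions, and $\alpha,\beta\ge1$ because submatrices of $Q_C$ and $Q_X$ have spectral norm at most one.

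Order the columns with $J$ first, so that $T=[\Id,\ Z]$. The rows of $T$ span the row space of $X$, so every $y$ in that space satisfies $y=y(J)T$. Applying this to the rows of $A-N$ gives
\[
 F=N-N(:,J)T=N\begin{bmatrix}0&-Z\\0&\Id\end{bmatrix}.
\]
The last factor has spectral norm at most $(1+\|Z\|_2^2)^{1/2}=\|T\|_2$.
\end{proof}

\subsection{Accuracy in exact arithmetic}\label{sec:exact}

The lemma quickly gives \cite[Theorem 3.3]{PN}, with the same constant. We include it for comparison; the stability proof does not use it.

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{ass}, for every $\epsilon\ge0$,
\[
 \|A-CU_\epsilon^\dagger R\|\le\alpha\beta\,\bigl(\|N\|+\|U-U_\epsilon\|\bigr).
\]
In particular, $\|A-CU_\epsilon^\dagger R\|_F\le\alpha\beta(\rho+\sqrt k\,\epsilon)$.
\end{theorem}

\begin{proof}
The matrix $P=UU_\epsilon^\dagger$ is an orthogonal projector with $PU=U_\epsilon$. Order the rows with $I_*$ first. Then $CU_\epsilon^\dagger=LP=\left[\begin{smallmatrix}P\\ S\end{smallmatrix}\right]$ with $S=SP$, and \eqref{eq:id} gives
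\[
 A-CU_\epsilon^\dagger R=L(U-U_\epsilon)T+KF,\qquad
 K=\begin{bmatrix}\Id-P&0\\-S&\Id\end{bmatrix}.
\]
It remains to show that $\|K\|_2\le\alpha$. Since $KK^\top=\diag(\Id-P,\ \Id+SS^\top)$, we have $\|K\|_2^2\le1+\|S\|_2^2$. If $S=0$, use $\alpha\ge1$. Otherwise, a leading right singular vector $v$ of $S$ satisfies $Pv=v$, so $1+\|S\|_2^2=\|LPv\|_2^2\le\alpha^2$.
\end{proof}

\subsection{Numerical stability}\label{sec:stability}

The computation analyzed in \cite{PN} has three steps.
\begin{enumerate}
\item Form $\widehat C,\widehat U,\widehat R$, which are within $\gamma\|A\|_2$ of $C,U,R$ in the spectral norm.
\item Compute each row of $\widehat C\widehat U_\epsilon^\dagger$ by a backward stable solver for rank-deficient systems. This means that the $i$th computed row is $\widehat s_i=\widetilde c_iB_i^\dagger$, where
\[
 \|\widetilde c_i-[\widehat C]_i\|_2\le\gamma\|[\widehat C]_i\|_2,\qquad
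 \|B_i-\widehat U_\epsilon\|_2\le\gamma\|\widehat U_\epsilon\|_2,\qquad
 \rank B_i\le\rank\widehat U_\epsilon .
\]
(The rank condition is implicit in \cite{PN}; see Remark~\ref{rem:hyp}.)
\item Set $[\widehat A]_i=fl(\widehat s_i\widehat R)$.
\end{enumerate}

Inner products are backward stable, so $fl(\widehat s_i\widehat R)=\widehat s_iR_i$ with $|R_i-\widehat R|\le\gamma|\widehat R|$ \cite[Section 3.5]{Higham}. Let $\widetilde C$ have rows $\widetilde c_i$, and fix one number $\delta=\gamma\|A\|_2$ that bounds the accumulated error in each factor. Then
\begin{equation}\label{eq:rows}
 [\widehat A]_i=[\widetilde C]_i\,B_i^\dagger R_i,\qquad
 \|\widetilde C-C\|_F\le\delta,\qquad \|R_i-R\|_2\le\delta,
\end{equation}
and, if $\epsilon>\delta$,
\begin{equation}\label{eq:core}
 \|U-B_i\|_2\le\epsilon+\delta,\qquad \|B_i^\dagger\|_2\le\frac1{\epsilon-\delta}.
\end{equation}
The first bound in \eqref{eq:core} holds because $\|\widehat U-\widehat U_\epsilon\|_2\le\epsilon$. For the second, Weyl's inequality gives $\sigma_j(B_i)\ge\sigma_j(\widehat U_\epsilon)-\delta\ge\epsilon-\delta$ whenever $j\le\rank B_i$.

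We can now state the main result. Since $\gamma$ absorbs constants, we write the hypothesis $\epsilon>\gamma\|A\|_2$ as $\epsilon\ge4\delta$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\epsilon\ge4\delta>0$. If $\widehat A$ is computed by steps 1--3, or more generally satisfies \eqref{eq:rows} and \eqref{eq:core}, then
\[
 \|A-\widehat A\|_F\le4\sqrt k\;\|Q_C(I_*,:)^\dagger\|_2\,\|Q_X(J,:)^{-1}\|_2\,
 \bigl(\|A-AX^\dagger X\|_F+2\epsilon\bigr).
\]
In particular, \eqref{eq:PN} holds, because $k\le m$.
\end{theorem}

\begin{proof}
Put $\eta=3\epsilon/2$, so that $\epsilon+2\delta\le\eta$ and $\|B_i^\dagger\|_2\le2/\eta$. Let $\ell_i=[L]_i$ and $\lambda=\|L\|_F$, and note that $1\le\lambda\le\sqrt k\,\alpha$. We use repeatedly that multiplying each row of a matrix by its own matrix of spectral norm at most $c$ multiplies the Frobenius norm by at most $c$.

By \eqref{eq:id}, we have $[\widetilde C]_i=\ell_iB_i+d_i$ and $R_i=B_iT+G_i$, where
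\[
 d_i=[\widetilde C-C]_i+\ell_i(U-B_i),\qquad
 G_i=(R_i-R)+(U-B_i)T+F(I_*,:).
\]
Let $D$ have rows $d_i$. Since $\lambda,\beta\ge1$,
\[
 \|D\|_F\le\delta+(\epsilon+\delta)\lambda\le\eta\lambda,\qquad
 \|G_i\|_2\le\delta+(\epsilon+\delta)\beta+\beta\rho\le\beta(\rho+\eta)=:g .
\]
Multiply out $[\widehat A]_i=(\ell_iB_i+d_i)B_i^\dagger(B_iT+G_i)$, use $B_iB_i^\dagger B_i=B_i$, and subtract $[A]_i=\ell_iUT+[F]_i$:
\begin{equation}\label{eq:expand}
 [\widehat A-A]_i=\ell_i(B_iB_i^\dagger)G_i+d_i(B_i^\dagger B_i)T+d_iB_i^\dagger G_i-\ell_i(U-B_i)T-[F]_i .
\end{equation}
Both $B_iB_i^\dagger$ and $B_i^\dagger B_i$ have spectral norm at most one. Stacking the rows and bounding the five terms in order, we obtain
\[
 \|\widehat A-A\|_F\le\lambda g+\eta\lambda\beta+2\lambda g+\lambda\eta\beta+\beta\rho
 \le\lambda\beta(4\rho+5\eta)\le4\lambda\beta(\rho+2\epsilon).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:hyp}
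We have made two conventions of \cite{PN} explicit. Neither narrows the theorem.
\begin{enumerate}
\item The rank condition in step 2 is not displayed in \cite[Theorem 3.8]{PN}. However, the solver constructed there satisfies it, and it is used in passing from (3.9) to (3.10) of that paper.
\item A constant margin between $\epsilon$ and the rounding errors is also used there. The estimate $\|\widehat s_i\|_2\le3\alpha$ in that proof requires a ratio of the form $(\epsilon+2\delta)/(\epsilon-\delta)$ to be at most $2$, which is the condition $\epsilon\ge4\delta$.
\end{enumerate}
Without the rank condition, or without some margin, the bound is false. Take $A=C=U=R=\diag(1,\sigma)$ and $B_i=\diag(1,t)$ with $t>0$, and let there be no other errors. Then $\alpha=\beta=1$, $\rho=0$ and $\widehat A=\diag(1,\sigma^2/t)$. The error is unbounded if $\sigma=\epsilon/2$ and $t\to0$, which is a tiny rank-increasing perturbation of $U_\epsilon$. It is also unbounded if $\sigma=\epsilon$ and $t=\epsilon-\delta\to0$.
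\end{remark}

\section{Other implementations of the stabilized CURCA}\label{sec:other}

\subsection{The opposite order of multiplication}

Suppose that the columns of $\widehat U_\epsilon^\dagger\widehat R$ are computed by a backward stable solver, in the sense of step 2, and are then multiplied by $\widehat C$. The reasoning that led to \eqref{eq:rows} now gives
\begin{equation}\label{eq:cols}
 \widehat A(:,j)=C_jB_j^\dagger\widetilde R(:,j),\qquad
 \|C_j-C\|_2\le\delta,\qquad\|\widetilde R-R\|_F\le\delta,
\end{equation}
where each $B_j$ satisfies \eqref{eq:core}. This case does not follow from Theorem~\ref{thm:main} by transposition, because only the rows are oversampled. The same expansion nevertheless applies, and its bound is within an absolute constant of the Frobenius norm bound in Theorem~\ref{thm:exact}.

\begin{theorem}\label{thm:cols}
Let Assumption~\ref{ass} hold and let $\epsilon\ge4\delta>0$. If $\widehat A$ satisfies \eqref{eq:cols} and \eqref{eq:core}, then
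\[
 \|A-\widehat A\|_F\le4\alpha\beta\,(\rho+2\sqrt k\,\epsilon).
\]
\end{theorem}

\begin{proof}
Keep $\eta=3\epsilon/2$ and let $t_j=T(:,j)$. Write $C_j=LB_j+D_j$ and $\widetilde R(:,j)=B_jt_j+g_j$, and let $G$ have columns $g_j$. As before, \eqref{eq:id} gives
\[
 \|D_j\|_2\le\delta+(\epsilon+\delta)\alpha\le\eta\alpha,\qquad
 \|G\|_F\le\delta+(\epsilon+\delta)\|T\|_F+\beta\rho\le\eta\|T\|_F+\beta\rho .
\]
The counterpart of \eqref{eq:expand} is
\[
 (\widehat A-A)(:,j)=L(B_jB_j^\dagger)g_j+D_j(B_j^\dagger B_j)t_j+D_jB_j^\dagger g_j-L(U-B_j)t_j-F(:,j).
\]
Since $\|T\|_F\le\sqrt k\,\beta$, we conclude that
\[
 \|\widehat A-A\|_F\le3\alpha\|G\|_F+2\eta\alpha\|T\|_F+\beta\rho
 \le\alpha\beta(4\rho+5\sqrt k\,\eta)\le4\alpha\beta(\rho+2\sqrt k\,\epsilon).\qedhere
\]
\end{proof}

\subsection{Implementation by the SVD}

In Theorem~\ref{thm:main}, as in \cite{PN}, the stability of the solver is a hypothesis. We now check directly that the usual SVD-based computations satisfy \eqref{eq:rows} or \eqref{eq:cols}. Thus the solver of \cite[Theorem 3.8]{PN} is not needed to obtain a concrete stable algorithm.

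The standard SVD algorithms are backward stable in the following sense \cite[Section 4.9]{LAPACK}. Applied to $\widehat U$, they return $\widehat W,\Sigma,\widehat V$ such that $\widehat W$ and $\widehat V$ are within $\gamma$ of matrices $W$ and $V$ with orthonormal columns, and $\|\widehat U-W\Sigma V^\top\|_2\le\gamma\|\widehat U\|_2$. Let the subscript $1$ select the computed singular values that are at least $\epsilon$. Then $B=W_1\Sigma_1V_1^\top$ satisfies \eqref{eq:core}.

Below, each matrix denoted by $E$ has Frobenius norm at most $\gamma\|A\|_2$. Entrywise relative errors commute with diagonal scaling, so
\[
 Y:=fl\bigl((\widehat C\widehat V_1)\Sigma_1^{-1}\bigr)=(CV_1+E_1)\Sigma_1^{-1},\qquad
 H:=fl(\widehat W_1^\top\widehat R)=W_1^\top R+E_2 .
\]
Such errors can be moved into $C$ and $R$ by the identity
\begin{equation}\label{eq:svd}
 (CV_1+E_1)\Sigma_1^{-1}(W_1^\top R+E_2)=(C+E_1V_1^\top)\,B^\dagger\,(R+W_1E_2).
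\end{equation}
There are two natural ways to finish the computation.
\begin{enumerate}
\item Evaluate $(Y\widehat W_1^\top)\widehat R$, which is the order used in Section~\ref{sec:stability}. Assign the errors of both products to their right-hand factors. The $i$th computed row is then $[Y]_i(W_1^\top R+E_2^{(i)})$. By \eqref{eq:svd} this has the form \eqref{eq:rows}, so Theorem~\ref{thm:main} applies.
\item Evaluate $YH$, which is the truncated implementation in \cite[Section 5.1]{PN}. The $j$th computed column is $Y_jH(:,j)$ with $|Y_j-Y|\le\gamma|Y|$, and hence $Y_j=(CV_1+E_1^{(j)})\Sigma_1^{-1}$. By \eqref{eq:svd} this has the form \eqref{eq:cols}, so Theorem~\ref{thm:cols} applies.
\end{enumerate}

\section{Conclusion}

The stabilized CURCA is stable because $C=LU$ holds exactly with $\|L\|_2=\alpha$. Truncation and rounding disturb this relation only to order $\epsilon$, while the truncated pseudoinverse amplifies only to order $1/\epsilon$. The expansion \eqref{eq:expand} turns this observation into the theorem of Park and Nakatsukasa, and it covers both orders of multiplication. Like theirs, our argument needs the truncation, and it makes no claim about the untruncated CURCA in floating-point arithmetic when $U$ is numerically singular.

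\end{document}
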